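\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{exx}[theo]{Example}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RI}{\mathcal{R}^{\mathrm{I}}_n}
\newcommand{\RII}{\mathcal{R}^{\mathrm{II}}_n}
\newcommand{\Cab}{\mathcal{C}_{\alpha,\beta}}
\newcommand{\Ds}{\mathcal{D}_s}

\title{Minimax rates in a censored compound Poisson hitting-time model: the cost of not recording ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric estimation when an event time and a censoring time are the crossing times of two non-decreasing compound Poisson processes with a common clock and independent jump sizes. The unknown intensity lies in a compact interval, and a single jump crosses each threshold with a probability bounded below. Suppose that, below the thresholds, the jump densities are bounded away from zero and have $s\geq2$ bounded derivatives. With the usual censoring indicator, the minimax rate for the intensity, the survival function and the joint law is then exactly $(\log\log n/\log n)^{2s+4}$. If ties between the two times are also recorded, the rate becomes $n^{-1/2+o(1)}$ for the intensity and for the survival probability at any fixed time. With recorded ties we also find the minimax exponents without smoothness, under power bounds on the jump laws near zero. Maximum likelihood estimators attain all these rates.
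\end{abstract}

\noindent
\textit{Some key words :} Dependent censoring, first hitting-time model, compound Poisson process, minimax rate, nonparametric maximum likelihood.

\section{Introduction}
The law of an event time $T$ cannot be recovered from right-censored data if nothing is known about its dependence on the censoring time $C$ \cite{Tsi75}. Much of the work on dependent censoring therefore looks for structures that restore identification. One may take the copula as known \cite{Zhe95,Riv01}, parametrize it together with the margins \cite{Cza23}, or use an excluded covariate \cite{Ted26}. First hitting-time models derive the dependence from a latent process instead. They go back to the cumulative damage models of reliability theory \cite{Esa73}, and their identification from covariates is studied in \cite{Abb12,Abb26}. When the two times are exposed to common shocks they can coincide, and it matters whether such ties are recorded. In the Marshall--Olkin type models of \cite{Esc24,Gue26}, merging ties with ordinary events destroys the identification of the joint law, but the survival function of $T$ remains estimable at the rate $n^{-1/2}$.

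Escobar-Bach, Popier and Sahin \cite{EPS25} proposed a model without covariates in which $T$ and $C$ are the times at which two compound Poisson processes, driven by one Poisson clock, cross fixed levels. They consider the usual censoring indicator (Model I) and an indicator that also reports ties (Model II). For several classes of jump laws they identify the intensity of the clock and the crossing probabilities, which determine the law of $(T,C)$. In particular Model I suffices for their class of absolutely continuous jumps. Their estimation theory, however, requires parametric jump laws, and these laws concern quantities that are never observed. It is thus natural to ask how well the law of $T$ can be estimated from the hitting-time structure alone. To our knowledge no rate was known for this problem.

In this paper we determine the rates in both models. We assume throughout that the intensity lies in a compact interval and that a single jump crosses each threshold with a probability bounded below. Consider jump densities which, below the thresholds, are bounded away from zero and have $s\geq 2$ bounded derivatives. The law of $(T,C)$ is then identified in both models. Nevertheless, for each $t>0$, the minimax risk for $\PP(T>t)$ is of order
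\[
\Big(\frac{\log\log n}{\log n}\Big)^{2s+4}\quad\text{in Model I},\qquad\qquad n^{-1/2+o(1)}\quad\text{in Model II}.
\]
The slowness of Model I is not caused by a few exceptional laws: no polynomial rate for the intensity or the survival curve holds uniformly on a neighbourhood of any interior point of the class. Model II, on the other hand, needs neither smoothness nor densities. Under power bounds on the jump laws near zero we compute its minimax exponents, and one likelihood estimator attains them without knowing the powers.

The main difficulty is the exact rate in Model I. A change of intensity can always be compensated by a change of the crossing probabilities, and the question is how many of the modified probabilities can be produced by actual jump densities. We show that this nonlinear question is locally equivalent to a linear moment problem. The reduction is in the spirit of the nonlinear integral equations used in inverse spectral problems for convolution operators \cite{But06}. The lower bounds then follow by matching about $\log n/\log\log n$ moments, as is done for Poisson mixtures \cite{Hen97,Rou05}. The upper bound uses a Blaschke product on a large disc, a device adapted from Newman's work on M\"untz polynomials \cite{New76}. That identification through a limit can force slow rates is known in other models \cite{Ish96,Kha10}.

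Section \ref{sect:model} describes the model and the classes of jump laws. Section \ref{sect:functions} defines the estimators and gives three lemmas on the model functions. Sections \ref{sect:II} and \ref{sect:I} contain the results with and without recorded ties. The proofs are gathered in Section \ref{sect:appendix}.

\section{Model and settings}\label{sect:model}
Let $N$ be a Poisson process with intensity $\lambda$, and let $(X_k)_{k\geq1}$ and $(Z_k)_{k\geq1}$ be i.i.d.\ sequences of non-negative variables. The three objects are independent. Put
\[
T=\inf\Big\{t\geq0:\sum_{k\leq N_t}X_k\geq1\Big\},\qquad
C=\inf\Big\{t\geq0:\sum_{k\leq N_t}Z_k\geq1\Big\}.
\]
Other fixed thresholds reduce to this case by rescaling the jumps. The parameter $\theta$ consists of $\lambda$ and of the two jump laws restricted to $[0,1)$. We observe $n$ independent copies of $(Y,\Delta)$, where $Y=\min(T,C)$ and
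\begin{align*}
\textbf{Model I:}\qquad&\Delta=\mathbf 1_{\{T\leq C\}},\\
\textbf{Model II:}\qquad&\Delta=\mathbf 1_{\{T<C\}}+2\cdot\mathbf 1_{\{T=C\}}.
\end{align*}
We fix constants $0<\lambda_-<\lambda_+$, $0<\kappa<1/2$ and $R\geq1$. The space $W^{s,\infty}$ of functions on $[0,1]$ carries the norm $\max_{i\leq s}\|f^{(i)}\|_\infty$.

\begin{assumption}
Let $\alpha\geq0$, $\beta\geq1$, and let $s\geq2$ be an integer.
\begin{itemize}
\item \textbf{(H1).} $\lambda\in[\lambda_-,\lambda_+]$, $\PP(X_1\geq1)\geq\kappa$ and $\PP(Z_1\geq1)\geq\kappa$.
\item \textbf{(H2).} $\PP(X_1<y)\leq Ry^\alpha$ and $\PP(Z_1<y)\geq\kappa y^\beta$ for $0<y\leq1$.
\item \textbf{(H3).} On $[0,1)$ the laws of $X_1$ and $Z_1$ have densities $f,g\geq\kappa$, whose $W^{s,\infty}$ norms are at most $R$.
\end{itemize}
The class $\Cab$ is defined by \textbf{(H1)} and \textbf{(H2)}, and the class $\Ds$ by \textbf{(H1)} and \textbf{(H3)}.
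\end{assumption}

For $\alpha=0$, condition \textbf{(H2)} says nothing about $X_1$. Its second part limits how early censoring must occur. Note that $\Ds\subset\mathcal C_{1,1}$.

\paragraph{Statistical context}
Write $S(t)=S_\theta(t)=\PP_\theta(T>t)$. For a target $\psi$ and a class $\mathcal P$, the minimax risk in Model I is
\[
\RI(\psi,\mathcal P)=\inf_{\hat\psi}\,\sup_{\theta\in\mathcal P}\,\EE_\theta\,\mathrm{dist}\big(\hat\psi,\psi(\theta)\big),
\]
and $\RII$ is its analogue in Model II. The distance is the absolute difference for $\lambda$ and $S(t)$, the uniform distance on $\mathbb R_+$ for the curve $S$, and total variation for the joint law $\PP_{(T,C)}$.

\paragraph{Notations}
We set $\ell_n=\log n/\log\log n$, $\pi_k(y)=e^{-y}y^k/k!$ and $(\zeta)_j=\zeta(\zeta-1)\cdots(\zeta-j+1)$. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on the constants of the class, and on $t$ when a time is fixed. Quantities attached to a second parameter $\tilde\theta$ carry a tilde.

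\section{Theoretical analysis of model functions}\label{sect:functions}
The times $T$ and $C$ are the jump times of $N$ with indices $\nu_X$ and $\nu_Z$. These indices are independent of each other and of $N$, and their tails are the crossing probabilities
\[
a_k=\PP(\nu_X>k)=\PP(X_1+\dots+X_k<1),\qquad b_k=\PP(\nu_Z>k)=\PP(Z_1+\dots+Z_k<1).
\]
Put $u_k=a_kb_k$ and $w_k=a_{k+1}b_k$. Conditioning on the indices gives the survival function and, as in \cite[Lemma 3.4]{EPS25}, the density of $(Y,\Delta)$:
\begin{equation}\label{eq:density}
S_\theta(t)=\sum_{k\geq0}a_k\pi_k(\lambda t),\qquad p_\theta(t,\delta)=\lambda\sum_{k\geq0}p_{k,\delta}\,\pi_k(\lambda t).
\end{equation}
In Model I, $p_{k,0}=w_k-u_{k+1}$ and $p_{k,1}=u_k-w_k$. In Model II the latter weight is split into $p_{k,1}=(a_k-a_{k+1})b_{k+1}$ and $p_{k,2}=(a_k-a_{k+1})(b_k-b_{k+1})$.

Under \textbf{(H1)}, the triple $(\lambda,a,b)$ belongs to
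\[
\Theta=\big\{\lambda\in[\lambda_-,\lambda_+],\ a_0=b_0=1,\ 0\leq a_{k+1}\leq(1-\kappa)a_k,\ 0\leq b_{k+1}\leq(1-\kappa)b_k\big\}.
\]
Every point of $\Theta$ defines laws for $\nu_X$ and $\nu_Z$, hence for $(T,C)$, and we regard our classes as subsets of $\Theta$. In the product topology $\Theta$ is compact, and so is $\Ds$ by the Arzel\`a--Ascoli theorem. The likelihood $\prod_ip_\theta(Y_i,\Delta_i)$ is continuous, so it has a measurable maximizer on each of these two sets.

\begin{lemma}[Rate for the observed law]\label{lem:mle}
In either model, let $\hat\theta_n$ maximize the likelihood over a compact set $\mathcal P\subset\Theta$. For $n$ large,
\[
\sup_{\theta\in\mathcal P}\PP_\theta\big(\|p_{\hat\theta_n}-p_\theta\|_1>Kn^{-1/2}\log n\big)\leq1/n .
\]
\end{lemma}

It remains to pass from the observed law to the latent one. The obstacle is that an Erlang mixture can be rewritten with any larger intensity, by the uniformization of \cite{Jen53}. Let $\tilde\lambda=(1+\eps)\lambda$. Expanding $e^{-\lambda t}=e^{-\tilde\lambda t}e^{\eps\lambda t}$ in \eqref{eq:density} gives
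\begin{equation}\label{eq:unif}
p_\theta(t,\delta)=\tilde\lambda\sum_{k\geq0}p^\eps_{k,\delta}\,\pi_k(\tilde\lambda t),\qquad
p^\eps_{k,\delta}=(1+\eps)^{-k-1}\sum_{j=0}^k\binom kj\eps^jp_{k-j,\delta}.
\end{equation}
In Model I, Pascal's rule shows that $p^\eps_{k,0}=w_k^\eps-u_{k+1}^\eps$ and $p^\eps_{k,1}=u_k^\eps-w_k^\eps$, where
\begin{equation}\label{eq:uw}
u_k^\eps=(1+\eps)^{-k}\sum_{j=0}^k\binom kj\eps^ju_{k-j},\qquad
w_k^\eps=(1+\eps)^{-k-1}\sum_{j=0}^k\binom kj\eps^j(w_{k-j}+\eps u_{k-j}).
\end{equation}
Hence, for $\eps>0$, Model I cannot distinguish $(\lambda,a,b)$ from $(\tilde\lambda,a^\eps,b^\eps)$, with
\begin{equation}\label{eq:ab}
a_k^\eps=\prod_{j<k}w_j^\eps/u_j^\eps,\qquad b_k^\eps=u_k^\eps/a_k^\eps .
\end{equation}
The next lemma says that this is essentially the only ambiguity, and that ties remove it.

\begin{lemma}[Recovery of the coefficients]\label{lem:coef}
Let $\theta,\tilde\theta\in\Theta$ satisfy $\tilde\lambda=(1+\eps)\lambda$ with $\eps\geq0$, and $\|p_\theta-p_{\tilde\theta}\|_1\leq d$ in Model I or II. Put $L=\log(1/d)$. Then, uniformly as $d\to0$,
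\[
\max_{k\leq L/\log L}\big(|\tilde u_k-u_k^\eps|+|\tilde w_k-w_k^\eps|\big)\leq d^{1-o(1)} .
\]
In Model II we also have $\eps\leq KLd$.
\end{lemma}

In Model I, an upper bound on $\lambda$ must come from the requirement that $a$ and $b$ are generated by jump laws. We therefore need to describe such sequences. Let $r=s-1$, $W=W^{r,\infty}$, and $I\varphi(y)=\int_0^y\varphi$.

\begin{lemma}[Linearization of the crossing probabilities]\label{lem:lin}
There is a $C^1$ map $\Psi:W\to W$, bounded on bounded sets and with an invertible differential at every point, with the following property. If $X_1$ has the density $f=f(0)(1+I\varphi)$ on $[0,1)$, where $\varphi\in W$, then for all $k\geq0$
\begin{equation}\label{eq:lin}
a_k=\frac{f(0)^k}{k!}A(k),\qquad A(\zeta)=1+\zeta\int_0^1(1-y)^\zeta\,\Psi(\varphi)(y)\,dy .
\end{equation}
Moreover $\Psi(0)=0$ and $\Psi(\varphi)(0)=e^{\varphi(0)}-1$.
\end{lemma}

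\section{Estimation when ties are recorded}\label{sect:II}
The bound on $\eps$ in Lemma \ref{lem:coef} comes from a capture--recapture identity. The first jump of $N$ is detected independently by the two processes, so that in Model II
\begin{equation}\label{eq:capture}
\lambda=\frac{\big(p_\theta(0,0)+p_\theta(0,2)\big)\big(p_\theta(0,1)+p_\theta(0,2)\big)}{p_\theta(0,2)},\qquad p_\theta(0,2)\geq\lambda_-\kappa^2 .
\end{equation}

\begin{theo}[Minimax rates in Model II]\label{thm:II}
Let $\alpha\geq0$, $\beta\geq1$ and $t>0$.
\begin{enumerate}
\item[(i)] As $n\to\infty$, we have $cn^{-1/2}\leq\RII(\lambda,\Cab)\leq Kn^{-1/2}(\log n)^2$ and
\[
\RII\big(S(t),\Cab\big)=n^{-\frac{\alpha+1}{2(\alpha+\beta)}+o(1)},\qquad
\RII\big(S,\Cab\big)=n^{-\frac{\alpha}{2(\alpha+\beta)}+o(1)} .
\]
The three upper bounds are attained by the maximum likelihood estimator over $\Theta$, which does not depend on $\alpha$, $\beta$ or $R$.
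\item[(ii)] For each $s\geq2$, both $\RII(\lambda,\Ds)$ and $\RII(S(t),\Ds)$ equal $n^{-1/2+o(1)}$.
\item[(iii)] If $t>2\kappa/\lambda_+$, then $\RII(S(t),\mathcal C_{\alpha,1})\geq n^{-1/2}e^{c\ell_n}$ for $n$ large.
\end{enumerate}
\end{theo}

For $\beta=1$ the pointwise rate is thus nearly parametric, whatever the law of $X_1$ allowed by \textbf{(H1)}. By (iii), the factor $n^{o(1)}$ on $\mathcal C_{\alpha,1}$ cannot in general be replaced by a power of $\log n$.

\section{Estimation when ties are not recorded}\label{sect:I}
Our main result gives the exact order of the risk under the usual censoring indicator.

\begin{theo}[Minimax rate in Model I]\label{thm:I}
Let $s\geq2$ be an integer and $t>0$. For each of the targets $\psi=\lambda$, $S(t)$, $S$ and $\PP_{(T,C)}$, and for $n$ large,
\[
c\Big(\frac{\log\log n}{\log n}\Big)^{2s+4}\leq\RI(\psi,\Ds)\leq K\Big(\frac{\log\log n}{\log n}\Big)^{2s+4}.
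\]
The upper bound is attained by the maximum likelihood estimator over $\Ds$.
\end{theo}

The upper bound rests on the following inequality. Letting $d\to0$ in it shows that $\lambda$ and the law of $(T,C)$ are identified on $\Ds$, so it is a quantitative counterpart of \cite[Theorem 4.8]{EPS25}.

\begin{prop}[Stability]\label{prop:stab}
Let $\theta,\tilde\theta\in\Ds$ satisfy $\|p_\theta-p_{\tilde\theta}\|_1\leq d$ in Model I, and put $L=\log(1/d)$. For $d$ small,
\[
|\lambda-\tilde\lambda|+\sum_{k\geq0}\big(|a_k-\tilde a_k|+|b_k-\tilde b_k|\big)\leq K\Big(\frac{\log L}{L}\Big)^{2s+4}.
\]
\end{prop}

The exponent can be read as follows. The data determine about $m\asymp\ell_n$ coefficients. Changing the intensity by $\eps$ changes $A(k)$ by about $\eps k^3$. By \eqref{eq:lin}, this amounts to adding $\eps$ times the second derivative of a Dirac mass to $\Psi(\varphi)$. A function with the same first $m$ moments has a norm of order at least $\eps m^{2r+6}=\eps m^{2s+4}$ in $W$.

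We call $\theta\in\Ds$ \emph{interior} if all the inequalities in \textbf{(H1)} and \textbf{(H3)} are strict, with $\inf f,\inf g>\kappa$. Neighbourhoods refer to the norm of $\mathbb R\times W^{s,\infty}\times W^{s,\infty}$.

\begin{theo}[No polynomial rate near any point]\label{thm:local}
Let $\theta$ be interior and let $\mathcal V\subset\Ds$ be a neighbourhood of $\theta$. For $n$ large,
\[
\RI(\lambda,\mathcal V)\geq e^{-K\ell_n}=n^{-o(1)} .
\]
The same bound holds for $S(t)$, for every $t>0$ outside a discrete set depending on $\theta$. This set is empty if $X_1$ is exponential under $\theta$.
\end{theo}

\begin{exx}
Exponential jumps, used in the data analysis of \cite{EPS25}, give an interior point of $\Ds$ when $\lambda_-<\lambda<\lambda_+$, $\kappa$ is small and $R$ is large. The rate $n^{-1/2}$ obtained there in Model I thus depends on the parametric assumption. Once arbitrarily small smooth departures from it are allowed, no polynomial rate survives. With recorded ties, the same departures cost at most a factor $n^{o(1)}$ for $\lambda$ and $S(t)$.
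\end{exx}

\begin{remark}
The proof of Theorem \ref{thm:II} uses ties only through \eqref{eq:capture}. If $\lambda$ is known, the rates in (i) for $S(t)$ and $S$ therefore hold in Model I too. All our results are asymptotic, with constants that depend on $\kappa$. They do not cover jump laws that cannot cross the threshold in one step, nor an additional censoring at a fixed date.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{Abb12} J.~H. Abbring. Mixed hitting-time models. \emph{Econometrica}, 80:783--819, 2012.
\bibitem{Abb26} J.~H. Abbring and Y.~Yu. Interdependent hitting times. arXiv:2606.06251, 2026.
\bibitem{But06} S.~A. Buterin. Inverse spectral reconstruction problem for the convolution operator perturbed by a one-dimensional operator. \emph{Math. Notes}, 80:631--644, 2006.
\bibitem{Cza23} C.~Czado and I.~Van Keilegom. Dependent censoring based on parametric copulas. \emph{Biometrika}, 110:721--738, 2023.
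\bibitem{Esa73} J.~D. Esary, A.~W. Marshall and F.~Proschan. Shock models and wear processes. \emph{Ann. Probab.}, 1:627--649, 1973.
\bibitem{Esc24} M.~Escobar-Bach and S.~Helali. Dependent censoring with simultaneous death times based on the generalized Marshall--Olkin model. arXiv:2309.03682, 2023.
\bibitem{EPS25} M.~Escobar-Bach, A.~Popier and M.~Sahin. A dependent and censored first hitting-time model with compound Poisson processes. arXiv:2504.08483, 2025.
\bibitem{Gue26} D.~Gueye, S.~Helali and M.~Wade. Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867, 2026.
\bibitem{Hen97} N.~W. Hengartner. Adaptive demixing in Poisson mixture models. \emph{Ann. Statist.}, 25:917--928, 1997.
\bibitem{Ish96} H.~Ishwaran. Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Ann. Statist.}, 24:1572--1585, 1996.
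\bibitem{Jen53} A.~Jensen. Markoff chains as an aid in the study of Markoff processes. \emph{Skand. Aktuarietidskr.}, 36:87--91, 1953.
\bibitem{Kha10} S.~Khan and E.~Tamer. Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78:2021--2042, 2010.
\bibitem{New76} D.~J. Newman. Derivative bounds for M\"untz polynomials. \emph{J. Approx. Theory}, 18:360--362, 1976.
\bibitem{Riv01} L.-P. Rivest and M.~T. Wells. A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{J. Multivariate Anal.}, 79:138--155, 2001.
\bibitem{Rou05} F.~Roueff and T.~Ryd\'en. Nonparametric estimation of mixing densities for discrete distributions. \emph{Ann. Statist.}, 33:2066--2108, 2005.
\bibitem{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. Amer. Math. Soc., 4th edition, 1975.
\bibitem{Ted26} L.~Tedesco. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374, 2026.
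\bibitem{Tsi75} A.~Tsiatis. A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA}, 72:20--22, 1975.
\bibitem{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Won95} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362, 1995.
\bibitem{Zhe95} M.~Zheng and J.~P. Klein. Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika}, 82:127--138, 1995.
\end{thebibliography}

\section{Appendix - Mathematical proofs}\label{sect:appendix}

\paragraph{Preliminaries}
The Legendre polynomials $Q_j(y)=\frac1{j!}\frac{d^j}{dy^j}(y^2-y)^j$ are orthogonal on $[0,1]$, with $\int_0^1Q_j^2=1/(2j+1)$. For $k\leq j$ they satisfy \cite{Sze75}
\begin{equation}\label{eq:leg}
\|Q_j^{(k)}\|_\infty=Q_j^{(k)}(1)=\frac{(j+k)!}{k!\,(j-k)!}\leq\frac{(j+1)^{2k}}{k!}.
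\end{equation}
All lower bounds use Le Cam's two-point method \cite[Chapter 2]{Tsy09}. If the laws of the sample under two parameters are within $2/3$ in total variation, the minimax risk is at least one sixth of the distance between the two targets.

Finally, for $\theta,\tilde\theta\in\Theta$,
\begin{equation}\label{eq:tv}
\|S_\theta-S_{\tilde\theta}\|_\infty\leq\|\PP_{(T,C)}-\tilde\PP_{(T,C)}\|_{TV}\leq K|\lambda-\tilde\lambda|+\sum_k\big(|a_k-\tilde a_k|+|b_k-\tilde b_k|\big).
\end{equation}
To see this, couple the indices and each of the inter-arrival times optimally. Only the first $\max(\nu_X,\nu_Z)$ inter-arrival times matter, and this number has mean at most $2/\kappa$.

\paragraph{Proof of Lemma \ref{lem:mle}}
We use the standard bracketing argument \cite{Won95}. Take $J=\lceil K\log n\rceil$ with $(1-\kappa)^J\leq n^{-3}$. Divide $\mathcal P$ into at most $e^{K(\log n)^2}$ cells, on each of which $\lambda$ and the $p_{k,\delta}$, $k\leq J$, vary by at most $n^{-3}$. On a given cell let $\lambda_0=\inf\lambda$ and $\bar p_{k,\delta}=\sup p_{k,\delta}\leq(1-\kappa)^k$. Every density of the cell is dominated by
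\[
\bar p(t,\delta)=\lambda_0\sum_k(1+n^{-3}/\lambda_0)^{k+1}\,\bar p_{k,\delta}\,\pi_k(\lambda_0t),
\]
whose total mass is at most $1+KJn^{-3}\leq1+n^{-2}$. Suppose the cell contains some $\tilde\theta$ with $\|p_{\tilde\theta}-p_\theta\|_1>d$. Then
\[
\int\sqrt{\bar p\,p_\theta}\leq\int\sqrt{p_{\tilde\theta}\,p_\theta}+\Big(\int(\bar p-p_{\tilde\theta})\Big)^{1/2}\leq1-\frac{d^2}8+\frac1n .
\]
If $\hat\theta_n$ lies in this cell, then $\prod_i(\bar p/p_\theta)^{1/2}(Y_i,\Delta_i)\geq1$. By Markov's inequality this has probability at most $e^{1-nd^2/8}$. Sum over the cells, with $d$ a large multiple of $n^{-1/2}\log n$. \qed

\paragraph{Proof of Lemma \ref{lem:coef}}
Fix $\delta$ and let $\phi=p_{\tilde\theta}(\cdot,\delta)-p_\theta(\cdot,\delta)$. Since $\pi_k'=\pi_{k-1}-\pi_k$, we have $|\phi^{(j)}|\leq(2\lambda_+)^{j+1}$ on $\mathbb R_+$. Choose $D=\lceil KL\rceil$ with $K$ large. The Taylor polynomial of $\phi$ at $0$ of degree $D-1$ is then within $d/L$ of $\phi$ on $[0,L]$, so its $L^1[0,L]$ norm is at most $2d$. Its coefficient on $Q_j(\cdot/L)$ is therefore at most $(2j+1)2d/L$ in modulus. By \eqref{eq:leg},
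\begin{equation}\label{eq:deriv}
|\phi^{(k)}(0)|\leq\frac{2d\,D^{2k+2}}{L^{k+1}k!}\leq d\,\frac{(KL)^{k+1}}{k!},\qquad k\leq L .
\end{equation}
In Model II, the case $k=0$ and \eqref{eq:capture} give $\eps\leq KLd$.

Merging two values of $\Delta$ does not increase the $L^1$ distance, so we may now work in Model I. For $k\leq L/\log L$, the right side of \eqref{eq:deriv} is at most $d\exp(KL\log\log L/\log L)=d^{1-o(1)}$, and also $K^k=d^{-o(1)}$. By \eqref{eq:unif},
\[
\tilde p_{k,\delta}-p^\eps_{k,\delta}=\tilde\lambda^{-k-1}\big(\tilde\lambda+\tfrac{d}{dt}\big)^k\phi\,(0),
\]
which is thus at most $d^{1-o(1)}$ in modulus. Since $\tilde u_0=u_0^\eps=1$, summing these differences proves the lemma. \qed

\paragraph{Proof of Lemma \ref{lem:lin}}
Let $*$ denote convolution on $[0,1]$, and consider the Duhamel product
\[
\varphi\circledast h=(\varphi*h)'=\varphi(0)h+\varphi'*h .
\]
For $\chi\in W^{r-1,\infty}$, $h\in W$ and $l\leq r$,
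\begin{equation}\label{eq:conv}
(\chi*h)^{(l)}=\chi*h^{(l)}+\sum_{i<l}h^{(i)}(0)\chi^{(l-1-i)} .
\end{equation}
Hence $\circledast$ is bounded on $W$. It is commutative and associative, with $\varphi^{*i}=I^{i-1}\varphi^{\circledast i}$ and $\varphi^{\circledast i}(0)=\varphi(0)^i$. Define $\Psi=\sum_{i\geq1}\Psi_i$, where
\begin{align*}
\Psi_i(\varphi)(y)&=\frac1{i!\,(1-y)}\frac{d^{i-1}}{dy^{i-1}}\big[(1-y)^i\varphi^{*i}(y)\big]\\
&=\sum_{j=0}^{i-1}\binom{i-1}j\frac{(-1)^j}{(i-j)!}(1-y)^{i-1-j}\,I^j\varphi^{\circledast i}(y).
\end{align*}
On $W$ the operator $I^j$ has norm at most $K^j/j!$, and multiplication by $(1-y)^l$ has norm at most $K^l$. So $\Psi_i$ comes from an $i$-linear map of norm at most $K^i/i!$. It follows that $\Psi$ is $C^1$ and bounded on bounded sets. Clearly $\Psi(0)=0$. At $y=0$ only the terms $j=0$ remain, and they sum to $e^{\varphi(0)}-1$.

Since $f=f(0)\,\mathbf 1*(\delta_0+\varphi)$, where $\delta_0$ is the Dirac mass, the binomial formula gives
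\[
a_k=(\mathbf 1*f^{*k})(1)=\frac{f(0)^k}{k!}\Big(1+\sum_{i\geq1}\binom ki\int_0^1(1-y)^k\varphi^{*i}(y)\,dy\Big).
\]
The derivatives of $(1-y)^i\varphi^{*i}(y)$ of order at most $i-2$ vanish at both endpoints. Integrating by parts $i-1$ times, we get
\[
k\int_0^1(1-y)^k\Psi_i(\varphi)(y)\,dy=\binom ki\int_0^1(1-y)^k\varphi^{*i}(y)\,dy,
\]
both sides being zero when $i>k$. This proves \eqref{eq:lin}.

The differential of $\varphi^{\circledast i}$ is $h\mapsto i\varphi(0)^{i-1}h+i(\varphi^{\circledast(i-1)})'*h$, with $\varphi^{\circledast0}=\mathbf 1$. Consequently
\[
D\Psi(\varphi)h=e^{(1-y)\varphi(0)}h+Vh,
\]
where $V$ is a norm-convergent sum of operators $h\mapsto(1-y)^l(\chi*h)$ with $\chi\in W^{r-1,\infty}$. Each of these is compact on $W$, by \eqref{eq:conv} and the Arzel\`a--Ascoli theorem. Thus $D\Psi(\varphi)$ is Fredholm of index zero. The above estimates also show that $V$ is a Volterra integral operator with a bounded kernel. By Gronwall's lemma $D\Psi(\varphi)$ is injective, and so it is invertible. \qed

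\paragraph{Proof of Theorem \ref{thm:II}}
\textbf{Step 1. Upper bounds.} Let $\theta\in\Cab$. By \textbf{(H2)}, $\EE[e^{-kX_1};X_1<1]\leq Kk^{-\alpha}$. Therefore, for $k\geq1$,
\[
a_k\leq e^k\,\EE[e^{-kX_1};X_1<1]^k\leq K^kk!^{-\alpha},\qquad b_k\geq\PP(Z_1<1/k)^k\geq c^kk!^{-\beta}.
\]
Let $\tilde\theta\in\Theta$ satisfy $\|p_\theta-p_{\tilde\theta}\|_1\leq d$. Apply Lemma \ref{lem:coef}, exchanging the two parameters if $\tilde\lambda<\lambda$. The averages \eqref{eq:uw} differ from $u_k$ and $w_k$ by at most $(k+1)\eps$. We obtain $|\lambda-\tilde\lambda|\leq KLd$ and
\[
|u_k-\tilde u_k|+|w_k-\tilde w_k|\leq d^{1-o(1)},\qquad k\leq m:=\Big\lfloor\frac L{(\alpha+\beta)\log L}\Big\rfloor .
\]
Note that $m!=d^{-1/(\alpha+\beta)+o(1)}$ and $K^m=d^{-o(1)}$.

Write $\tilde a_{j+1}=q_j\tilde a_j$ with $q_j\in[0,1]$. Then $\tilde w_j=q_j\tilde u_j$, so that
\[
a_{j+1}-\tilde a_{j+1}=q_j(a_j-\tilde a_j)+\frac{(w_j-\tilde w_j)-q_j(u_j-\tilde u_j)}{b_j}.
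\]
Hence $|a_k-\tilde a_k|\leq d^{1-o(1)}k!^\beta$ for $k\leq m$. For $k>m$, monotonicity gives
\[
|a_k-\tilde a_k|\leq a_m+|a_m-\tilde a_m|\leq d^{\frac\alpha{\alpha+\beta}-o(1)}.
\]
By \eqref{eq:density} and \eqref{eq:tv},
\[
|S_\theta(t)-S_{\tilde\theta}(t)|\leq KLd+\sum_k|a_k-\tilde a_k|\,\pi_k(\lambda t).
\]
This is at most $d^{\alpha/(\alpha+\beta)-o(1)}$ uniformly in $t$. For fixed $t$ we have $\pi_k(\lambda t)\leq K^k/k!$, which gives the better bound
\[
d^{1-o(1)}\,m!^{\beta-1}+d^{\frac\alpha{\alpha+\beta}-o(1)}/m!=d^{\frac{\alpha+1}{\alpha+\beta}-o(1)}.
\]
Take $\tilde\theta=\hat\theta_n$ and $d=Kn^{-1/2}\log n$. The losses are bounded, so Lemma \ref{lem:mle} yields the upper bounds in (i). Those in (ii) follow from $\Ds\subset\mathcal C_{1,1}$.

\medskip\noindent
\textbf{Step 2. Parametric lower bounds.} Fix the jump laws and compare the intensities $\lambda_-$ and $\lambda_-+cn^{-1/2}$. Even if the indices were observed, the Kullback divergence of one observation would be at most $Kc^2\,\EE[\nu_X]/n$. Moreover $\partial_\lambda S_\theta(t)<0$. The risks for $\lambda$ and $S(t)$ are thus at least $cn^{-1/2}$ on each of our classes.

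\medskip\noindent
\textbf{Step 3. The other lower bounds.} Since $\Cab\subset\mathcal C_{0,\beta}$, the case $\alpha=0$ follows from the cases $\alpha>0$. Let $\theta$ be given by $\lambda=\lambda_+$, $\PP(X_1<y)=y^\alpha/2$ and $\PP(Z_1<y)=\kappa y^\beta$ for $y\leq1$. Then
\[
a_k=\frac{(\Gamma(\alpha+1)/2)^k}{\Gamma(\alpha k+1)},\qquad b_k=\frac{(\kappa\Gamma(\beta+1))^k}{\Gamma(\beta k+1)},\qquad\PP(X_1+\dots+X_k<y)=a_ky^{\alpha k}.
\]
Define $\sigma:[1/4,1/2]\to[0,1]$ by $v^\alpha=c_0+c_1\sigma(v)$, with $c_0=4^{-\alpha}$ and $c_1=2^{-\alpha}-4^{-\alpha}$. Let $m\geq1$. We obtain $\tilde\theta$ by adding $\eta\,\sigma'(v)Q_m(\sigma(v))$ to the density of $X_1$ at the point $1-v$. The perturbation is bounded by $K\eta$ and has mass zero, so $\tilde\theta\in\Cab$ for $0<\eta\leq c$.

Two jumps in $[1/2,3/4]$ already reach the threshold, so $\tilde a_k$ is affine in $\eta$. By Rodrigues' formula, $\tilde a_{j+1}-a_{j+1}=\eta(j+1)a_j\mu_j$, where $\mu_j=0$ for $j<m$ and
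\[
\mu_j=\int_0^1Q_m(y)(c_0+c_1y)^j\,dy=\binom jmc_1^m\int_0^1y^m(1-y)^m(c_0+c_1y)^{j-m}\,dy,\qquad j\geq m.
\]
In particular $0\leq\mu_j\leq\binom jm\mu_m$ and $\mu_m=e^{O(m)}$.

We have $p_\theta(t,\delta)\geq c\lambda e^{-\lambda t}$ and $\int_0^\infty e^y\pi_k(y)^2dy\leq4^k$. Also $|\tilde p_{k,\delta}-p_{k,\delta}|\leq b_k(|\tilde a_k-a_k|+|\tilde a_{k+1}-a_{k+1}|)$, and $u_{j+1}/u_j\leq K/m$ for $j\geq m$. Put $e_m=2^m(m+1)u_m\mu_m$. For $m$ large, Minkowski's inequality gives
\[
\chi^2(p_{\tilde\theta},p_\theta)^{1/2}\leq K\eta\sum_{j\geq m}2^j(j+1)u_j\mu_j\leq K\eta\,e_m\sum_{i\geq0}\binom{m+i}i\Big(\frac Km\Big)^i\leq K\eta\,e_m .
\]
Let $m$ be the largest integer with $e_m\geq n^{-1/2}$. As $e_m=m!^{-\alpha-\beta}e^{O(m)}$, we have $m!=n^{1/(2\alpha+2\beta)+o(1)}$ and $m\asymp\ell_n$. Take $\eta=cn^{-1/2}/e_m$, so that $n\chi^2\leq1$ and the two-point method applies. All the differences $\tilde a_k-a_k$ are non-negative, whence, with $c$ independent of $t$,
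\[
S_{\tilde\theta}(t)-S_\theta(t)\geq(\tilde a_{m+1}-a_{m+1})\,\pi_{m+1}(\lambda t)=cn^{-1/2}\,\frac{\pi_{m+1}(\lambda t)}{2^mb_m}.
\]
For fixed $t$ this is $n^{-1/2}m!^{\beta-1}e^{O(m)}$. For $t=(m+1)/\lambda$ it is $n^{-1/2}m!^{\beta}e^{O(m)}$. These are the lower bounds in (i). For $\beta=1$ and fixed $t$ it is at least $cn^{-1/2}m^{-1}(\lambda_+t/2\kappa)^m$, which proves (iii). \qed

\medskip
The remaining proofs concern Model I. For $\theta\in\Ds$, let $A$ and $B$ be the functions attached by \eqref{eq:lin} to $f$ and $g$, and let $U=AB$. Thus $u_k=(f(0)g(0))^kU(k)/k!^2$.

\begin{lemma}\label{lem:U}
The following hold uniformly over $\Ds$.
\begin{enumerate}
\item[(a)] $U$ is analytic for $\Re\zeta>-1$ and bounded for $\Re\zeta\geq0$. There are bounded coefficients $U_j$, with $U_0\geq c$, such that
\[
U(\zeta)=\sum_{j<r}U_j\zeta^{-j}+O\big(|\zeta|^{1-r}/\Re\zeta\big),\qquad\Re\zeta\geq1 .
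\]
\item[(b)] For all integers $k\geq0$, $A(k)$ and $B(k)$ lie in $[c,K]$.
\item[(c)] For complex $\eps$ with $|\eps|\leq c(k+1)^{-4}$, the ratios $u_k^\eps/u_k$ and $w_k^\eps/w_k$ are $1+O(|\eps|(k+1)^3)$. The ratios $a_k^\eps/a_k$ and $b_k^\eps/b_k$ are analytic in $\eps$ and are $1+O(|\eps|(k+1)^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi=f'/f(0)$ is bounded in $W$. Put $h(v)=e^{-v}\Psi(\varphi)(1-e^{-v})$. Its derivatives up to order $r$ are $O(e^{-v})$, and $A(\zeta)=1+\zeta\int_0^\infty e^{-\zeta v}h(v)\,dv$. One integration by parts shows that $A$ is bounded for $\Re\zeta\geq0$, and $r$ of them give
\[
A(\zeta)=1+\sum_{j<r}h^{(j)}(0)\zeta^{-j}+\zeta^{1-r}\int_0^\infty e^{-\zeta v}h^{(r)}(v)\,dv .
\]
Here $1+h(0)=e^{\varphi(0)}\geq c$. Multiplying by the same expansion of $B$ proves (a).

The expansion also gives (b) for large $k$. For the remaining $k$, use $\kappa^k\leq k!\,a_k\leq R^k$.

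By (b), $a_k/a_{k+1}$ and $b_k/b_{k+1}$ are at most $K(k+1)$. Hence $u_{k-j}/u_k$ and $w_{k-j}/w_k$ are at most $(K(k+1))^{2j}$, and $u_k/w_k\leq K(k+1)$. Inserting this in \eqref{eq:uw} and then in \eqref{eq:ab} proves (c).
\end{proof}

\paragraph{Proof of Proposition \ref{prop:stab}}
By symmetry, assume $\tilde\lambda=(1+\eps)\lambda$ with $\eps\geq0$. Define
\[
m=\Big\lfloor\frac L{8\log L}\Big\rfloor,\qquad\tau=\frac\eps{f(0)g(0)},\qquad e^\omega=(1+\eps)\frac{\tilde f(0)\tilde g(0)}{f(0)g(0)} .
\]
Multiply $\tilde u_k-u_k^\eps$ by $(1+\eps)^kk!^2(f(0)g(0))^{-k}$, which is at most $d^{-1/2-o(1)}$ for $k\leq2m$. Lemma \ref{lem:coef} gives, for $d$ small,
\begin{equation}\label{eq:main}
\Big|e^{\omega k}\tilde U(k)-\sum_{j=0}^k\frac{\tau^j}{j!}(k)_j^3\,U(k-j)\Big|\leq\frac1{m!},\qquad k\leq2m .
\end{equation}

\noindent
\textbf{Step 1. A rough bound.} The terms of the sum are non-negative and $|\omega|\leq K$. Keeping the term $j=k=m$ gives $\tau^mm!^2\leq K^m$, so $\tau\leq Km^{-2}$. For $k=\lfloor\sqrt m\rfloor$ the sum then lies between $c$ and $K$, so $|\omega|\leq Km^{-1/2}$. In particular $\tau$ and $\omega$ tend to zero uniformly as $d\to0$.

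\medskip\noindent
\textbf{Step 2. A self-improving inequality.} Let $\xi(J)=\max(\tau J^6,|\omega|J^2)$. We claim that there are constants $J_0$ and $K_0$ such that, for all integers $J\in[J_0,m]$,
\begin{equation}\label{eq:boot}
\xi(J)\leq J^{-r}\quad\Longrightarrow\quad\xi(J)\leq K_0J^{-2r}.
\end{equation}
Fix $\eta\in(0,1)$ with $2^{r+4}e^{-1/(12\eta)}\leq1/2$. Put $M=\eta J^2$, with $J$ so large that $M\geq J\geq2$, and assume $\xi=\xi(J)\leq J^{-r}$. On the disc $\Omega=\{|\zeta-J-M|\leq M\}$ we have
\[
\Re\zeta\geq J,\qquad|\zeta|\leq3M,\qquad|\zeta|^2\leq4M\,\Re\zeta .
\]
The function
\[
H(\zeta)=\zeta^{r+1}\Big(e^{\omega\zeta}\tilde U(\zeta)-\sum_{j=0}^J\frac{\tau^j}{j!}(\zeta)_j^3\,U(\zeta-j)\Big)
\]
is analytic near $\Omega$. We compare it with the polynomial
\[
\Pi(\zeta)=-U_0\,\tau\zeta^{r+4}+\tilde U_0\,\omega\zeta^{r+2}+\sum_{j<r}(\tilde U_j-U_j)\zeta^{r+1-j}.
\]
On $\Omega$, both $\omega\zeta$ and $\tau\zeta^3$ are $O(\xi)$, and $|(\zeta)_j|\leq|\zeta|^j$ for $j\leq J$. The bracket in $H$ therefore equals
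\[
\tilde U(\zeta)-U(\zeta)+\omega\zeta\,\tilde U(\zeta)-\tau\zeta^3U(\zeta-1)+O(\xi^2).
\]
Apply Lemma \ref{lem:U}(a) in full to the first two terms, and in the form $U=U_0+O(1/\Re\zeta)$ to the next two. As $\xi^2M^r\leq1$, this yields
\begin{equation}\label{eq:HPi}
|H-\Pi|\leq K\Big(\frac{|\zeta|^2}{\Re\zeta}+\xi\frac{|\zeta|^{r+1}}{\Re\zeta}+\xi^2|\zeta|^{r+1}\Big)\leq K(M+\xi M^r)\qquad\text{on }\Omega.
\end{equation}

Next, $H$ is very small at the integers $k=J+i$, $1\leq i\leq J$. Indeed $\tau k^3\leq1$ there, so the terms $j>J$ in \eqref{eq:main} add up to at most $K/J!$. Thus $|H(J+i)|\leq K(2J)^{r+1}/J!$.

Use the coordinate $z=(\zeta-J-M)/M$, and write $\|\cdot\|_{[\rho]}$ for the supremum over $|z|\leq\rho$. The above integers become $z_i=-1+i/M$. Let $\mathfrak b_i(z)=(z-z_i)/(1-z_iz)$. Since $|\mathfrak b_j(z_i)|\geq|i-j|/(i+j)$,
\[
\prod_{j\neq i}|\mathfrak b_j(z_i)|^{-1}\leq\frac{(J+i)!}{i!^2\,(J-i)!}\leq9^J .
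\]
So, for $J$ large, the interpolant $H_0=\sum_iH(J+i)\prod_{j\neq i}\mathfrak b_j/\mathfrak b_j(z_i)$ satisfies $\|H_0\|_{[1]}\leq1$. For $|z|\leq1/2$,
\[
1-|\mathfrak b_i(z)|^2=\frac{(1-|z|^2)(1-z_i^2)}{|1-z_iz|^2}\geq\frac i{3M},\qquad\text{hence}\qquad\prod_{i=1}^J|\mathfrak b_i(z)|\leq e^{-1/(12\eta)}.
\]
The maximum principle for $(H-H_0)/\prod_i\mathfrak b_i$ now gives
\[
\|H\|_{[1/2]}\leq e^{-1/(12\eta)}\big(\|H\|_{[1]}+1\big)+1 .
\]
On the other hand $\Pi$ has degree at most $r+4$, so $\|\Pi\|_{[1]}\leq2^{r+4}\|\Pi\|_{[1/2]}$. Together with \eqref{eq:HPi} and the choice of $\eta$, these two inequalities give
\[
\|\Pi\|_{[1]}\leq\tfrac12\|\Pi\|_{[1]}+K(M+\xi M^r).
\]
The disc $|\zeta|\leq M$ lies in $|z|\leq3$, where $|\Pi|\leq3^{r+4}\|\Pi\|_{[1]}$. Cauchy's estimates for the coefficients of $\zeta^{r+4}$ and $\zeta^{r+2}$ then show that
\[
\eta^3\xi M^{r+1}\leq\tau M^{r+4}+|\omega|M^{r+2}\leq K(M+\xi M^r).
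\]
For $J$ large the last term is absorbed by the left side, and \eqref{eq:boot} follows.

\medskip\noindent
\textbf{Step 3. Conclusion.} Fix $J_1\geq J_0$ such that $64K_0J^{-2r}\leq(J+1)^{-r}$ for all $J\geq J_1$. By Step 1, $\xi(J_1)\leq J_1^{-r}$ for $d$ small. Since $\xi(J+1)\leq64\,\xi(J)$, we can iterate \eqref{eq:boot} from $J_1$ to $m$. Therefore
\[
\eps\leq K\tau\leq Km^{-2r-6}=Km^{-2s-4}.
\]
For $k\leq m$, both $u_k$ and $w_k$ are at least $d^{1/4+o(1)}$. By Lemmas \ref{lem:coef} and \ref{lem:U}(c), the ratios $\tilde u_k/u_k$ and $\tilde w_k/w_k$ are $1+O(\eps(k+1)^3+d^{1/2})$. Since $a_k=\prod_{j<k}w_j/u_j$ and $b_k=u_k/a_k$, the ratios $\tilde a_k/a_k$ and $\tilde b_k/b_k$ are $1+O((\eps+d^{1/2})(k+1)^4)$. All four sequences are bounded by $R^k/k!$. The sum in the proposition is thus at most $K(\eps+d^{1/2}+R^m/m!)\leq Km^{-2s-4}$. \qed

\medskip
The lower bounds need two more lemmas.

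\begin{lemma}\label{lem:mom}
Let $1\leq D\leq m$, and let $P$ be a real polynomial of degree at most $D$ with $P(0)=0$. There is $\gamma\in W$ such that $k\int_0^1(1-y)^k\gamma(y)\,dy=P(k)$ for $k=0,\dots,m$, and
\[
\|\gamma\|_W\leq K^Dm^{2r}(m/D)^{2D}\max_{k=0,\dots,D}|P(k)| .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the maximum above. Newton's formula gives $P(k)=\sum_{l=1}^Dc_l\binom kl$ with $|c_l|\leq2^l\mu$. We have $\binom kl=\frac kl\sum_{j<l}(-1)^{l-1-j}\binom kj$. Hence $P(k)=k\sum_{j<D}c_j'\binom kj$ with $|c_j'|\leq2^{D+1}\mu$. Put
\[
\gamma_j(v)=\frac1{j!}\sum_{i\leq m}(2i+1)\,Q_i^{(j)}(1)\,Q_i(v).
\]
Expanding $v^k$ in the Legendre basis and differentiating $j$ times at $1$ shows that $\int_0^1v^k\gamma_j(v)\,dv=\binom kj$ for $k\leq m$. By \eqref{eq:leg}, for $j<D$,
\[
\|\gamma_j\|_W\leq\frac{(m+1)^{2j+2+2r}}{j!^2}\leq\frac{(m+1)^{2D+2r}}{(D-1)!^2}.
\]
The function $\gamma(y)=\sum_jc_j'\gamma_j(1-y)$ has the required properties.
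\end{proof}

\begin{lemma}\label{lem:two}
Let $m=\lceil\ell_n\rceil$ and $0<\eps\leq m^{-5}$. Suppose that $\theta,\tilde\theta\in\Ds$ satisfy $\tilde\lambda=(1+\eps)\lambda$, and $\tilde a_k=a_k^\eps$, $\tilde b_k=b_k^\eps$ for $k\leq m$. Then $\|p_\theta-p_{\tilde\theta}\|_1\leq n^{-2+o(1)}$ in Model I. Moreover, for fixed $t$,
\[
S_{\tilde\theta}(t)-S_\theta(t)=\eps\,G_\theta(t)+O\big(\eps^2+n^{-1+o(1)}\big),
\]
where, with $x_j=a_j/a_{j+1}$ and $y_j=b_j/b_{j+1}$,
\[
G_\theta(t)=\sum_{k\geq2}a_k\pi_k(\lambda t)\sum_{j=1}^{k-1}j\,(y_{j-1}-1)(x_j-x_{j-1}).
\]
The function $G_\theta$ is entire and not identically zero. It is positive on $(0,\infty)$ if $(x_j)$ is non-decreasing.
\end{lemma}

\begin{proof}
By \eqref{eq:unif}, both densities are mixtures of the same Erlang laws with non-negative weights. These weights agree for $k<m$. Hence $\|p_\theta-p_{\tilde\theta}\|_1\leq2\tilde u_m\leq2R^{2m}/m!^2$, and $m!=n^{1+o(1)}$.

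At $\eps=0$, the logarithmic derivatives of $u_j^\eps$ and $w_j^\eps$ are $jx_{j-1}y_{j-1}-j$ and $jx_jy_{j-1}+x_j-j-1$, where terms with a factor $j=0$ are read as zero. That of $a_k^\eps$ is therefore
\[
g_k=\sum_{j<k}\big[x_j-1+jy_{j-1}(x_j-x_{j-1})\big].
\]
By Lemma \ref{lem:U}(c) and Cauchy's estimates, $g_k=O((k+1)^4)$, and $\tilde a_k=a_k(1+\eps g_k+O(\eps^2(k+1)^8))$ for $k\leq m$. The indices $k>m$ contribute $O(R^m/m!)$. The change of intensity contributes
\[
\frac d{d\eps}\sum_ka_k\pi_k\big((1+\eps)\lambda t\big)\Big|_{\eps=0}=-\sum_{k\geq1}a_k\pi_k(\lambda t)\,k(x_{k-1}-1).
\]
Since $k(x_{k-1}-1)=\sum_{j<k}[x_j-1+j(x_j-x_{j-1})]$, the two first-order terms add up to $\eps G_\theta(t)$.

Finally $y_j>1$ by \textbf{(H1)}, and $x_j\asymp j+1$ by Lemma \ref{lem:U}(b). So the series defines an entire function, and the first $j$ with $x_j\neq x_{j-1}$ gives it a non-zero coefficient. If $(x_j)$ is non-decreasing, all coefficients are non-negative.
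\end{proof}

\paragraph{Proof of Theorem \ref{thm:I}}
The upper bound follows from Lemma \ref{lem:mle}, Proposition \ref{prop:stab} and \eqref{eq:tv}, since $L/\log L\asymp\ell_n$ for $d=Kn^{-1/2}\log n$.

For the lower bound, let $\theta$ be given by $\lambda=\lambda_-$ and $f=g=1/2$. Then $a_k=b_k=2^{-k}/k!$ and $x_j=2(j+1)$. Put $m=\lceil\ell_n\rceil$ and $\eps=\eta\,m^{-2r-6}$, where $\eta$ is a small constant. We construct $\tilde\theta$ as in Lemma \ref{lem:two}.

\medskip\noindent
\textbf{Step 1. Polynomial structure.} Write $a_k^\eps/a_k=1+\sum_{i\geq1}\eps^iP_i(k)$. We claim that $P_i$ is a polynomial of degree at most $3i$. By \eqref{eq:uw},
\begin{align*}
\mathsf u_k&:=(1+\eps)^k\frac{u_k^\eps}{u_k}=\sum_{i\geq0}\frac{(4\eps)^i}{i!}(k)_i^3,\\
\mathsf w_k&:=(1+\eps)^{k+1}\frac{w_k^\eps}{w_k}=\sum_{i\geq0}\frac{(4\eps)^i}{i!}(k)_i^2\,(k+1)_i+2\eps(k+1)\,\mathsf u_k .
\end{align*}
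The coefficient of $\eps^i$ in $\mathsf u_k$, and hence in $1/\mathsf u_k$, is a polynomial in $k$ of degree at most $3i$. In $\mathsf w_k-\mathsf u_k$ the leading terms cancel: the coefficient vanishes for $i=0$ and has degree at most $3i-1$ for $i\geq1$. The same is then true of
\[
\log\frac{w_k^\eps/u_k^\eps}{w_k/u_k}=\log\Big(1+\frac{\mathsf w_k-\mathsf u_k}{\mathsf u_k}\Big)-\log(1+\eps).
\]
Summation over the indices below $k$ raises each degree by one, and exponentiation preserves the bound $3i$. This proves the claim. It also holds for $b_k^\eps/b_k=(1+\eps)^{-k}\mathsf u_k\,a_k/a_k^\eps$. In both cases $P_i(0)=0$, and $|P_i(k)|\leq(K(k+1)^4)^i$ for integers $k\geq0$, by Lemma \ref{lem:U}(c) and Cauchy's estimates.

\medskip\noindent
\textbf{Step 2. Construction of the jump densities.} Let $D_i=\min(3i,m)$. On $\{0,\dots,m\}$ the polynomial $P_i$ agrees with a polynomial of degree at most $D_i$. Lemma \ref{lem:mom} provides a corresponding function $\gamma^{[i]}$ with
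\[
\|\gamma^{[i]}\|_W\leq K^im^{2r}(m/D_i)^{6i}D_i^{4i}\leq K^im^{2r+6i}.
\]
Hence $\gamma=\sum_{i\geq1}\eps^i\gamma^{[i]}$ satisfies $\|\gamma\|_W\leq K\eta$. For $\eta$ small, Lemma \ref{lem:lin} and the inverse function theorem give $\tilde\varphi\in W$ with $\Psi(\tilde\varphi)=\gamma$ and $\|\tilde\varphi\|_W\leq K\eta$. Put $\tilde f=(1+I\tilde\varphi)/2$. By \eqref{eq:lin},
\[
\tilde a_k=a_k\Big(1+\sum_{i\geq1}\eps^iP_i(k)\Big)=a_k^\eps,\qquad k\leq m .
\]
Construct $\tilde g$ in the same way and set $\tilde\lambda=(1+\eps)\lambda$. Since $\kappa<1/2$ and $R\geq1$, we have $\tilde\theta\in\Ds$ for $\eta$ small and $n$ large.

By Lemma \ref{lem:two}, the total variation distance between the two laws of the sample tends to zero. The intensities differ by $\eps\lambda_-$, and the values of $S(t)$ differ by $(G_\theta(t)+o(1))\eps$, with $G_\theta(t)>0$. By \eqref{eq:tv} the other two targets differ by at least as much as $S(t)$. As $\eps\asymp\ell_n^{-2s-4}$, the theorem is proved. \qed

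\paragraph{Proof of Theorem \ref{thm:local}}
Let $m=\lceil\ell_n\rceil$ and $\eps=K_1^{-m}$, where $K_1$ is a large constant. By Lemma \ref{lem:U}, the numbers $A(k)(a_k^\eps/a_k-1)$, $k\leq m$, are $O(\eps m^4)$, and the one with $k=0$ is zero. Apply Lemma \ref{lem:mom} with $D=m$ to their interpolating polynomial. The resulting $\gamma$ has $\|\gamma\|_W\leq K^m\eps$, which tends to zero if $K_1>K$.

By Lemma \ref{lem:lin}, $\Psi$ is a local diffeomorphism at $\varphi=f'/f(0)$. For $n$ large we can thus solve $\Psi(\tilde\varphi)=\Psi(\varphi)+\gamma$, with $\tilde\varphi\to\varphi$ in $W$. By \eqref{eq:lin}, the density $\tilde f=f(0)(1+I\tilde\varphi)$ has $\tilde a_k=a_k^\eps$ for $k\leq m$. Define $\tilde g$ likewise and put $\tilde\lambda=(1+\eps)\lambda$. Since $\theta$ is interior, $\tilde\theta\in\mathcal V$ for $n$ large.

Lemma \ref{lem:two} and the two-point method give the bound for $\lambda$, and for $S(t)$ whenever $G_\theta(t)\neq0$. The zeros of $G_\theta$ form a discrete set. If $X_1$ is exponential, then $(a_k)$ is the tail of a Poisson law, which is log-concave. In that case $(x_j)$ is non-decreasing and $G_\theta$ has no positive zero. \qed

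\end{document}
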